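# Sharp Growth Rates and Principal Component Limits for Profiled Estimation of Linear Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

[Hooker, 2007] states that, over a bounded parameter set, profiled estimates of a differential equation tend to the exact least squares estimate as the penalty weight $\lambda$ grows. We determine how far the bound can be relaxed for $\dot x=Ax$ in $\mathbb R^d$, $d\ge2$, when all components are observed at equally spaced times and smoothing is done over the full Sobolev space. Let the parameter set consist of the matrices of norm at most $R$ with eigenvalues in a fixed disc small enough to exclude aliasing. As $\lambda,R\to\infty$, the optimal profiled error tends to the least squares error for all data if and only if $\lambda/R^{2(d-1)}\to\infty$. In the range $R^{2(k-1)}\ll\lambda\ll R^{2k}$, $1\le k<d$, it tends to the smaller of the least squares error and the error of the best approximation to the data of rank $d-k$. For $R=\infty$ and a correct, identifiable model with isotropic noise, we find an exact noise threshold. Below it, profiling is consistent for every diverging sequence of weights. Above it, the estimate diverges for every such sequence, although least squares remains consistent. We also identify the limit when the matrix is entirely unrestricted.

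## 1 Introduction

[Ramsay *et al.* 2007] proposes fitting a differential equation through curves that satisfy it only approximately, and [Hooker, 2007] studies the limit in which the approximation becomes exact. We consider this procedure for the linear system

$$\dot x(t)=Ax(t),\qquad t\in[0,T],\quad x(t)\in\mathbb R^d,\quad d\ge2, \tag{1}$$

in which the parameter is the real matrix $A$. The data $Y=(y_1,\dots,y_n)$ are measurements of all components of $x$ at the times $t_i=(i-1)\Delta$, where $\Delta=T/(n-1)$.

We write $|\cdot|$ for the Euclidean and operator norms, and a prime for transposition. A curve $x$ has the $d\times n$ sample matrix $X=(x(t_1),\dots,x(t_n))$, and we set $\|x\|^2=\|X\|^2=n^{-1}\sum_i|x(t_i)|^2$. The fitting criterion and the penalty are

$$l(x)=\|Y-X\|^2,\qquad P(x|A)=\int_0^T|\dot x-Ax|^2\,dt .$$

Let $W^1$ be the space of absolutely continuous curves with square integrable derivative. The *inner optimization* produces

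$$x_{A,\lambda}=\operatorname*{argmin}_{x\in W^1}\ l(x)+\lambda P(x|A),$$

and the *outer optimization* minimizes $H_\lambda(A)=l(x_{A,\lambda})$ over a parameter set. Exact least squares instead minimizes

$$H_\infty(A)=\min\{l(x):P(x|A)=0\}.$$

According to [Hooker, 2007, Theorem 2.5], the two estimates agree in the limit $\lambda\to\infty$ if the sets of curves and parameters are bounded and all minimizers are well defined. Later work keeps a restriction of this kind. [Qi and Zhao, 2010] proves consistency and efficiency for a version of profiling under the assumption that the estimates are tight. Its approximation bound holds on compact parameter sets and contains a Gronwall factor, which would call for $\lambda$ exponentially large in $|A|$. Compactness is also assumed for the related tracking estimator of [Brunel and Clairon, 2014], and for least squares in (1) by [Wang *et al.* 2024].

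To see what the restriction is worth, fix $\rho\ge0$ and define, for $1\le R\le\infty$,

$$\Theta_R=\{A:\ |A|\le R,\ \text{every eigenvalue of }A\text{ has modulus at most }\rho\}.$$

We assume throughout that

$$n>2d,\qquad \rho\Delta<\pi. \tag{2}$$

The second condition excludes aliasing. Put

$$V(\lambda,R)=\inf_{A\in\Theta_R}H_\lambda(A),\qquad H^*=\inf_{A\in\Theta_\infty}H_\infty(A),\qquad E_k=\min_{\operatorname{rank}X\le d-k}\|Y-X\|^2 .$$

By [Eckart and Young, 1936], $E_k$ is the sum of the $k$ smallest eigenvalues of $YY'/n$. It is the error left by $d-k$ uncentered principal components, and it does not depend on the order in which the data were observed.

Our main result, Theorem 2.4, is that for fixed data and $\lambda,R\to\infty$,

$$V(\lambda,R)\to\begin{cases}\min(H^*,E_k)&\text{if }R^{2(k-1)}\ll\lambda\ll R^{2k},\quad 1\le k\le d-1,\\ H^*&\text{if }\lambda\gg R^{2(d-1)}.\end{cases}$$

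In the $k$th range, if $E_k<H^*$, the estimate diverges and the fitted values approach a principal components fit. Corollary 2.2 shows that $\lambda\gg R^{2(d-1)}$ is exactly the condition for recovering $H^*$ from all data. Theorem 2.5 gives the limit when the eigenvalues are unrestricted as well. Theorem 3.1 treats a correct model with $R=\infty$, noise covariance $\sigma^2I$, and $n,\lambda\to\infty$. There profiling is consistent if the smallest eigenvalue of $T^{-1}\int x_0x_0'\,dt$, for the true trajectory $x_0$, exceeds $(d-1)\sigma^2$. It diverges if that eigenvalue is positive and less than $(d-1)\sigma^2$.

The mechanism can be seen in the system $\dot x_1=0$, $\dot x_2=Rx_1$. For any smooth $\varphi$, the curve $(\dot\varphi/R,\varphi)$ has penalty $R^{-2}\int\ddot\varphi^2$. The outer criterion can therefore give up one component in return for fitting the other freely. Such high-gain limits are familiar in control theory; see [Hazewinkel, 1980] and [Willems, 1981]. Our main task is the converse: to show that in the $k$th range no matrix can escape the differential equation while giving up fewer than $k$ components.

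As in the theorems of [Hooker, 2007], the inner optimization is over $W^1$ rather than a fixed basis, and the outer optimization is global. We make no claim about local searches.

## 2 Theorems and Proofs

We first prove that a curve with small penalty is close either to a solution or to a set of samples of low rank. We then show that every low rank alternative occurs, and apply both facts to the outer optimization. The letter $C$ denotes constants that depend only on $d$, $\rho$ and $T$. In particular, they do not depend on $n$, $A$ or $Y$.

### 2.1 Preliminaries

For a curve $x$, let $s_1(X)\le\dots\le s_d(X)$ be the eigenvalues of $XX'/n$, and let

$$\delta(x|A)=\min\{\|x-h\|:\dot h=Ah\}.$$

Most of our lower bounds rest on the following inequality.

**Theorem 2.1.** *For all $A\in\Theta_\infty$, $x\in W^1$ and $1\le k\le d$,*

$$s_k(X)\,\delta(x|A)^2\le C(1+|A|)^{2(k-1)}\,\|x\|^2\,P(x|A).$$

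For $k=1$ the constant is uniform over the unbounded set $\Theta_\infty$. The proof needs two lemmas. We write $D=d/dt$.

**Lemma 2.1.** *Let $p$ be a real monic polynomial of degree at most $2d$ whose roots have modulus at most $\rho$. If $p(D)\varphi=0$, then*

$$\sup_{[0,T]}|\varphi|+\sup_{[0,T]}|\dot\varphi|\le C\|\varphi\|\qquad\text{and}\qquad\int_0^T|\dot\varphi|^2\le C\int_0^T|\varphi|^2 .$$

*Proof.* It suffices to treat scalar $\varphi\ne0$. Multiplying $p$ by a power of $z$, we may take its degree to be $2d$. Scale $\varphi$ so that $(\varphi(0),\dots,\varphi^{(2d-1)}(0))$ is a unit vector. As $p$ and this vector vary, the solutions form a compact set $\mathcal K\subset C^1[0,T]$ that does not contain zero. Hence $\int\varphi^2$ is bounded below on $\mathcal K$, which gives the second inequality.

As $n\to\infty$, $\|\varphi\|^2\to T^{-1}\int\varphi^2$ uniformly on $\mathcal K$. This gives the first inequality for all large $n$. For each of the finitely many remaining $n$ satisfying (2), it is enough by compactness to show that $\|\varphi\|>0$ on $\mathcal K$.

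The function $\varphi$ is a nontrivial combination of the $2d$ functions $t^re^{\mu t}$, where $\mu$ is a root of $p$ and $r$ is less than its multiplicity. By (2), distinct roots give distinct numbers $e^{\mu\Delta}$. The sampled functions therefore form a fundamental system for a linear recurrence of order $2d$, and are linearly independent on the first $2d$ observation times. □

**Lemma 2.2.** *Let $B\in\Theta_\infty$ have singular values $\beta_1\ge\dots\ge\beta_d$. Then*

$$\sup_{0\le t\le T}|e^{tB}|\le C\prod_{j=1}^{d-1}(1+\beta_j).$$

*Proof.* Let $|z|=\rho+1$. Then $|\det(zI-B)|\ge1$, and the $j$th singular value of $zI-B$ is at most $\rho+1+\beta_j$. The norm of $(zI-B)^{-1}$ is the product of the $d-1$ largest of these singular values divided by $|\det(zI-B)|$. Insert this bound in Cauchy's formula $e^{tB}=(2\pi \mathrm i)^{-1}\oint e^{tz}(zI-B)^{-1}dz$. □

*Proof of Theorem 2.1.* Write $S=XX'/n$, $s=s_k(X)$ and $P=P(x|A)$. We may assume $s>0$. With $u=\dot x-Ax$, decompose $x=h+v$, where

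$$h(t)=e^{tA}x(0),\qquad v(t)=\int_0^te^{(t-\tau)A}u(\tau)\,d\tau .$$

Let $W=\int_0^Te^{tA}e^{tA'}dt$. By the Cauchy–Schwarz inequality,

$$|w'v(t)|^2\le P\,w'Ww\quad\text{for all }w\in\mathbb R^d,\qquad\text{and so}\qquad\delta(x|A)^2\le P\operatorname{tr}W. \tag{3}$$

We will bound $W$ by finding coordinates in which $A$ has at most $k-1$ large singular values.

By the Cayley–Hamilton theorem, Lemma 2.1 applies to the entries of $w'e^{tA}$ and to $w'h$. The first application gives, in the positive semidefinite order,

$$AWA'\preceq CW. \tag{4}$$

The second, together with (3) and (4), gives

$$\|w'Ax\|\le\|w'\dot h\|+\|w'Av\|\le C\|w'h\|+(P\,w'AWA'w)^{1/2}\le C\|w'x\|+C(P\,w'Ww)^{1/2}.$$

Since $\|w'x\|^2=w'Sw$, it follows that

$$ASA'\preceq C(S+PW). \tag{5}$$

Let $\Pi$ be the orthogonal projection onto the span of $k-1$ orthonormal eigenvectors of $S$ with eigenvalues $s_1(X),\dots,s_{k-1}(X)$. Set

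$$M=S+s\Pi+PW,\qquad B=M^{-1/2}AM^{1/2}.$$

Then $M\succeq sI$, and (4) and (5) give $AMA'\preceq CM+sA\Pi A'$. Consequently

$$BB'\preceq CI+sM^{-1/2}A\Pi A'M^{-1/2}.$$

The last matrix has rank at most $k-1$ and norm at most $|A|^2$. Thus the $k-1$ largest singular values of $B$ are at most $C(1+|A|)$, and the others are at most $C$. As $B$ has the same eigenvalues as $A$, Lemma 2.2 gives $|e^{tB}|\le C(1+|A|)^{k-1}$ on $[0,T]$. Therefore

$$s\,e^{tA}e^{tA'}\preceq e^{tA}Me^{tA'}=M^{1/2}e^{tB}e^{tB'}M^{1/2}\preceq C(1+|A|)^{2(k-1)}M .$$

Integrate over $[0,T]$ and take traces. Since $s\le\operatorname{tr}S=\|x\|^2$, we obtain

$$s\operatorname{tr}W\le\gamma\left(d\|x\|^2+P\operatorname{tr}W\right),\qquad\gamma=C(1+|A|)^{2(k-1)}.$$

If $\gamma P\le s/2$, then $s\operatorname{tr}W\le2\gamma d\|x\|^2$, and (3) completes the proof. Otherwise $s<2\gamma P$, and we use $\delta(x|A)\le\|x\|$, which holds because zero is a solution. □

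### 2.2 The inner optimization

For any $A$ and $\lambda>0$, the form $\|x\|^2+\lambda P(x|A)$ is the square of an equivalent Hilbert norm on $W^1$, since $x$ depends continuously on $x(0)$ and $\dot x-Ax$. Hence $x_{A,\lambda}$ exists and is unique. Stationarity under multiplication by scalars gives

$$\|x_{A,\lambda}\|^2+\lambda P(x_{A,\lambda}|A)\le\|Y\|\,\|x_{A,\lambda}\|,$$

so that

$$\|x_{A,\lambda}\|\le\|Y\|,\qquad P(x_{A,\lambda}|A)\le\|Y\|^2/\lambda. \tag{6}$$

By the definition of $x_{A,\lambda}$ we also have

$$H_\lambda(A)\le l(x)+\lambda P(x|A)\quad\text{for every }x\in W^1. \tag{7}$$

In particular, $H_\lambda(A)\le H_\infty(A)\le\|Y\|^2$.

Our first bound replaces the Gronwall factor by a polynomial and needs no condition on the eigenvalues. The use of the Schur form is borrowed from estimates for the matrix exponential such as those in [Van Loan, 1977].

**Theorem 2.2.** *For every real $d\times d$ matrix $A$ and every $\lambda>0$,*

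$$0\le H_\infty(A)^{1/2}-H_\lambda(A)^{1/2}\le(dT/\lambda)^{1/2}(1+T|A|)^{d-1}\|Y\|.$$

*Proof.* For $\mu\in\mathbb C$, the scalar equation $\dot z=\mu z+g$ has a solution with

$$\sup|z|\le\int_0^T|g|. \tag{8}$$

To obtain it, take $z(0)=0$ if $\operatorname{Re}\mu\le0$, and $z(T)=0$ otherwise.

Let $x=x_{A,\lambda}$, $u=\dot x-Ax$ and $P=P(x|A)$. Write $A=QUQ^{-1}$ with $Q$ unitary and $U$ upper triangular. Solve $\dot z=Uz+Q^{-1}u$ from the last row upward, using (8) in each row. Then

$$\sup|z_j|\le(TP)^{1/2}+T|A|\sum_{i>j}\sup|z_i|,$$

and induction gives $\sup|z_j|\le(TP)^{1/2}(1+T|A|)^{d-j}$. The curve $x-\operatorname{Re}(Qz)$ solves (1). The result follows from (6) and the triangle inequality. □

For smaller $\lambda$, Theorem 2.1 leaves two possibilities.

**Corollary 2.1.** *Let $A\in\Theta_\infty$, $1\le k\le d$ and*

$$\eta=C\|Y\|\left((1+|A|)^{2(k-1)}/\lambda\right)^{1/4}.$$

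*For a suitable $C$, at least one of the following holds:*

*(a) $H_\infty(A)^{1/2}\le H_\lambda(A)^{1/2}+\eta$.*

*(b) The sample matrix $X_{A,\lambda}$ is within $\eta$ of a matrix of rank at most $d-k$, and hence $E_k^{1/2}\le H_\lambda(A)^{1/2}+\eta$.*

*Proof.* The squared distance from $X$ to the matrices of rank at most $d-k$ is $s_1(X)+\dots+s_k(X)\le d\,s_k(X)$. By Theorem 2.1 and (6), the product of this distance for $X_{A,\lambda}$ and $\delta(x_{A,\lambda}|A)$ is at most $\eta^2$. One of the two is therefore at most $\eta$. □

Every low rank matrix can arise as in (b), even if $A$ is required to be nilpotent.

**Theorem 2.3.** *Let $1\le k\le d-1$, and let $X$ be a $d\times n$ matrix of rank at most $d-k$. There is a constant $c(X)$ with the following property. For every finite $R\ge1$, there are a nilpotent $A$ with $|A|=R$ and a polynomial curve $x$ with sample matrix $X$ such that*

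$$P(x|A)=c(X)R^{-2k}.$$

*Proof.* After an orthogonal change of coordinates, the first $k$ rows of $X$ vanish. By Hermite interpolation, choose a polynomial $\varphi$ with $\varphi^{(d-j)}(t_i)=X_{ji}$ for all $i$ and $j$. Define

$$x_j=R^{-(k+1-j)}\varphi^{(d-j)}\quad(j\le k),\qquad x_j=\varphi^{(d-j)}\quad(j>k).$$

The sample matrix of $x$ is $X$. Let $A_{j+1,j}=R$ for $j\le k$ and $A_{j+1,j}=1$ for $k<j<d$, with all other entries zero. Then $A$ is nilpotent and $|A|=R$. Every component of $\dot x-Ax$ vanishes except the first, which is $R^{-k}\varphi^{(d)}$. Take $c(X)=\int_0^T(\varphi^{(d)})^2dt$. □

Apply this to a best approximation of $Y$ of rank at most $d-k$, and use (7). For $1\le k<d$ we get a constant $c_k(Y)$ such that

$$V(\lambda,R)\le E_k+c_k(Y)\lambda R^{-2k},\qquad V(\lambda,\infty)\le\min(H^*,E_1). \tag{9}$$

The second inequality holds for every finite $\lambda$.

### 2.3 The outer optimization

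An infimum over an unbounded set need not be attained, so we allow approximate minimizers.

**Theorem 2.4.** *Fix $Y$ and $k\in\{1,\dots,d\}$. Let $\lambda_m,R_m\to\infty$ with*

$$\lambda_m/R_m^{2(k-1)}\to\infty\qquad\text{and, if }k<d,\qquad\lambda_m/R_m^{2k}\to0 .$$

*For $k=1$ we allow $R_m=\infty$. Then*

$$V(\lambda_m,R_m)\to\min(H^*,E_k),$$

*and this limit equals $H^*$ when $k=d$. Moreover, let $A_m\in\Theta_{R_m}$ satisfy $H_{\lambda_m}(A_m)-V(\lambda_m,R_m)\to0$.*

*(i) If $k=d$ or $H^*<E_k$, then $H_\infty(A_m)\to H^*$.*

*(ii) If $E_k<H^*$, then $|A_m|\to\infty$, and every limit point of the bounded sequence $X_{A_m,\lambda_m}$ is a best approximation to $Y$ of rank at most $d-k$.*

*Proof.* Each $A\in\Theta_\infty$ eventually belongs to $\Theta_{R_m}$, and $H_{\lambda_m}(A)\le H_\infty(A)$. Hence $\limsup V(\lambda_m,R_m)\le H^*$. The upper limit is also at most $E_k$. For $k<d$ this follows from (9), and for $k=d$ from $H^*\le\|Y\|^2=E_d$.

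Apply Corollary 2.1 to $A_m$. The hypothesis gives $\eta=\eta_m\to0$, and in either alternative

$$H_{\lambda_m}(A_m)^{1/2}\ge\min(H^*,E_k)^{1/2}-\eta_m .$$

This proves that $V(\lambda_m,R_m)$ and $H_{\lambda_m}(A_m)$ both tend to $\min(H^*,E_k)$.

If $H^*<E_k$, alternative (b) is eventually impossible, and (a) gives (i). If $k=d$, then (b) implies (a), because $H_\infty(A_m)\le E_d$. So (i) holds in this case too.

If $E_k<H^*$, alternative (a) is eventually impossible. By (b), each limit point $X$ has rank at most $d-k$, and $\|Y-X\|^2=E_k$. Finally, along a bounded subsequence of $A_m$, Theorem 2.2 would give $\liminf H_{\lambda_m}(A_m)\ge H^*>E_k$. There is therefore no such subsequence. □

Suppose that the exact problem is well posed, in the sense that every minimizing sequence for $H_\infty$ on $\Theta_\infty$ converges to the same matrix $A^*$. Then (i) says that $A_m\to A^*$, which extends [Hooker, 2007, Theorem 2.5] to growing parameter sets for (1). The growth condition cannot be weakened, even to $\lambda=cR^{2(d-1)}$ with a large constant $c$.

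**Corollary 2.2.** *Let $\lambda_m,R_m\to\infty$, with each $R_m$ finite. Then $V(\lambda_m,R_m)\to H^*$ for every $Y$ if and only if $\lambda_m/R_m^{2(d-1)}\to\infty$. If this condition fails, then $\liminf V(\lambda_m,R_m)<H^*$ on a nonempty open set of data.*

*Proof.* Sufficiency is the case $k=d$ of Theorem 2.4. For necessity, pass to a subsequence on which $\lambda_m/R_m^{2(d-1)}$ is bounded.

Let $\mathcal E\subset\mathbb R^n$ consist of the sampled scalar solutions of $p(D)\varphi=0$, as $p$ ranges over real monic polynomials of degree $d$ with roots of modulus at most $\rho$. By Lemma 2.1, applied to $\varphi$ and its derivatives, bounded samples have bounded initial conditions. Hence $\mathcal E$ is closed. It lies in a smooth image of $\mathbb R^{2d}$, so by (2) there is a vector $v\notin\mathcal E$.

Let $\varphi_0$ give a nearest point of $\mathcal E$ to $v$, let $p(z)=z^d+c_1z^{d-1}+\dots+c_d$ be its polynomial, and put $g=\|v-\varphi_0\|^2>0$. Take $Y$ to have last row $v$ and all other rows zero. The last component of any solution with $A\in\Theta_\infty$ has its samples in $\mathcal E$, so $H^*\ge g$.

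Let $\psi$ be a polynomial interpolating the residuals $v_i-\varphi_0(t_i)$. For $0<a<1$ and $r=R_m/2$, set

$$\varphi=\varphi_0+a\psi,\qquad x_j=r^{j-d}\varphi^{(d-j)}.$$

Let $A$ have entries $A_{1j}=-c_jr^{1-j}$ and $A_{j+1,j}=r$, and zeros elsewhere. It is similar to the companion matrix of $p$, and it belongs to $\Theta_{R_m}$ for large $m$. The only component of $\dot x-Ax$ that can be nonzero is the first, which equals $ar^{1-d}p(D)\psi$. Also $x_j\to0$ uniformly for $j<d$. Thus (7) gives

$$\limsup V(\lambda_m,R_m)\le(1-a)^2g+c'a^2,$$

with $c'$ independent of $a$. For small $a$, the right side is less than $g$. The same curves can be used for nearby data, and $H^*$ is continuous in $Y$. The strict inequality therefore holds on a neighborhood of $Y$. □

### 2.4 Unrestricted matrices

If the eigenvalues are free as well, aliasing enlarges the set of limiting fits. Let $\mathbb F=\mathbb R$ for odd $d$ and $\mathbb F=\mathbb C$ for even $d$. Let $\mathcal G\subset\mathbb F^n$ be the closure of the set of sequences $(ce^{\mu t_i})_i$ with $c,\mu\in\mathbb F$. Taking the closure adds only the vectors supported at $t_1$ alone or at $t_n$ alone. Define the closed set

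$$\mathcal M=\{X\in\mathbb R^{d\times n}:\ w'X\in\mathcal G\text{ for some unit vector }w\in\mathbb F^d\},$$

and put $M^*=\min_{X\in\mathcal M}\|Y-X\|^2$. A matrix in $\mathcal M$ has one linear combination of its rows that follows a single exponential, and is otherwise arbitrary.

**Theorem 2.5.** *Let the infima below be over all real $d\times d$ matrices. For every $Y$,*

$$\inf_AH_\lambda(A)\le M^*\quad\text{for all }\lambda>0,\qquad\lim_{\lambda\to\infty}\inf_AH_\lambda(A)=M^* .$$

*If $d\ge3$ and $(d-2)(n-2)>d^2+d$, then $M^*<\inf_AH_\infty(A)$ for Lebesgue almost every $Y$.*

*Proof.* We begin with the lower bound. Let $\lambda_m\to\infty$, and let $A_m$ be any matrices. Each $A_m'$ has a unit eigenvector $w_m\in\mathbb F^d$, with eigenvalue $\mu_m\in\mathbb F$. By (6), the function $\xi=w_m'x_{A_m,\lambda_m}$ satisfies

$$\int_0^T|\dot\xi-\mu_m\xi|\le(T/\lambda_m)^{1/2}\|Y\|.$$

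By (8), its samples are within $o(1)$ of $\mathcal G$. All limit points of $X_{A_m,\lambda_m}$ therefore lie in $\mathcal M$, and $\liminf H_{\lambda_m}(A_m)\ge M^*$.

For the upper bound, call $X$ *free* if $P(x|A)$ can be made arbitrarily small by choosing $A$ and a curve $x$ with sample matrix $X$. This property is preserved by invertible real linear changes of coordinates. By (7), it suffices to show that free matrices are dense in $\mathcal M$.

We use the following construction in $\mathbb K^q$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Suppose that the first coordinates of $z_1,\dots,z_n\in\mathbb K^q$ form a sequence $cb^{i-1}$ with $b\ne0$. Let $B$ be the companion matrix, with ones on the subdiagonal, of a monic polynomial whose roots are $q$ distinct solutions $\mu$ of $e^{\mu\Delta}=b$. For $\mathbb K=\mathbb R$ these roots must be closed under conjugation. That can be arranged if $b>0$, and also if $b<0$ and $q$ is even.

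Then $e^{\Delta B}=bI$, and the first coordinate vector $e_1$ is cyclic for $B$. The vectors $e^{\tau B}e_1$, $0\le\tau\le\Delta$, thus span $\mathbb K^q$. So there are $v_i\in L^2([0,\Delta],\mathbb K)$ with

$$\int_0^\Delta e^{(\Delta-\tau)B}e_1v_i(\tau)\,d\tau=z_{i+1}-bz_i .$$

For $K>0$, put $L=\operatorname{diag}(1,K,\dots,K)$ and $A=LBL^{-1}$. Starting from $x(0)=z_1$, solve

$$\dot x=Ax+K^{-1}e_1v_i(t-t_i)\quad\text{on }[t_i,t_{i+1}].$$

The first coordinate of $z_{i+1}-bz_i$ is zero, so

$$x(t_{i+1})=b\,x(t_i)+K^{-1}L(z_{i+1}-bz_i)=b\,x(t_i)+z_{i+1}-bz_i .$$

Hence $x(t_i)=z_i$ for all $i$, while $P(x|A)=O(K^{-2})$. The matrix $(z_1,\dots,z_n)$ is therefore free.

Now take $X\in\mathcal M$, with its vector $w$. If $w$ is a multiple of a real vector, we may take it to be real. After an arbitrarily small change in $X$, we have $w'X=(cb^{i-1})_i$ with $b$ real and nonzero, and with $b>0$ if $d$ is odd. Use $w'x$ as the first coordinate and apply the construction in $\mathbb R^d$.

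Otherwise $d$ is even and $x\mapsto w'x$ maps $\mathbb R^d$ onto $\mathbb C$. This map is the first coordinate of a real linear isomorphism from $\mathbb R^d$ to $\mathbb C^{d/2}$. After an arbitrarily small change in $X$, the construction applies in $\mathbb C^{d/2}$. This proves the upper bound.

It remains to prove the strict inequality. Let $\mathcal S$ be the closure of the set of sample matrices of exact solutions, and let $X^*\in\mathcal S$ be nearest to $Y$. Using left eigenvectors as above, we have $\mathcal S\subset\mathcal M$. Let $w$ be a vector associated with $X^*$, and let $Q$ be the orthogonal projection onto the span of $\operatorname{Re}w$ and $\operatorname{Im}w$. Then $X^*+(I-Q)(Y-X^*)\in\mathcal M$. If $Y-X^*$ has rank at least three, it follows that

$$M^*\le\|Q(Y-X^*)\|^2<\|Y-X^*\|^2=\inf_AH_\infty(A).$$

So any exceptional $Y$ is the sum of an element of $\mathcal S$ and a matrix of rank at most two.

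By the Cayley–Hamilton theorem for $e^{\Delta A}$, the columns $x_i$ of each matrix in $\mathcal S$ satisfy a recurrence $\sum_{j=0}^dc_jx_{i+j}=0$, $1\le i\le n-d$, with $|c|=1$. For each such $c$, the scalar recurrence has a solution space of dimension $d$. Thus $\mathcal S$ lies in a smooth image of a manifold of dimension $d+d^2$. The matrices of rank at most two are a smooth image of a manifold of dimension $2(d-2)+2n$. By hypothesis these dimensions add up to less than $dn$, so the exceptional set has measure zero. □

Whenever the strict inequality holds, Theorem 2.2 again shows that approximate minimizers of $H_\lambda$ leave every bounded set as $\lambda\to\infty$.

## 3 Calculations for a correctly specified model

We return to $\Theta_\infty$ and compare $H^*$ with $E_k$ for data generated by the model. Let

$$y_i=x_0(t_i)+\varepsilon_i,\qquad\dot x_0=A_0x_0,\qquad A_0\in\Theta_\infty, \tag{10}$$

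where the $\varepsilon_i$ are independent and identically distributed with mean zero and covariance $\sigma^2I$, $\sigma>0$. Let $\tau_1\le\dots\le\tau_d$ be the eigenvalues of

$$\Sigma=\frac1T\int_0^Tx_0(t)x_0(t)'\,dt .$$

We assume $\tau_1>0$. This says that the trajectory lies in no proper subspace, which is the identifiability condition of [Stanhope *et al.* 2014]. Limits in this section are in probability as $n\to\infty$, with $T$, $\rho$, $x_0$ and the error distribution fixed.

### 3.1 The exact fit

Least squares is consistent over the whole of $\Theta_\infty$, at every noise level.

**Lemma 3.1.** *Under (10) with $\tau_1>0$,*

$$H^*\to d\sigma^2,\qquad E_k\to k\sigma^2+\tau_1+\dots+\tau_k .$$

*Any estimates $A_n\in\Theta_\infty$ with $H_\infty(A_n)\le H^*+o_P(1)$ converge to $A_0$.*

*Proof.* The limit of $E_k$ follows from $YY'/n\to\Sigma+\sigma^2I$.

Let $x$ solve (1) for some $A\in\Theta_\infty$, and put $\varphi=x-x_0$. Lemma 2.1 applies to $\varphi$, with $p$ the product of the characteristic polynomials of $A$ and $A_0$. Summation by parts gives

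$$\Big|\frac1n\sum_i\varepsilon_i'\varphi(t_i)\Big|\le\frac1n\max_j\Big|\sum_{i\le j}\varepsilon_i\Big|\,\big(\sup|\varphi|+T\sup|\dot\varphi|\big)\le Z_n\|\varphi\| .$$

Here $Z_n$ does not depend on $x$ or $A$, and $Z_n=O_P(n^{-1/2})$ by Kolmogorov's maximal inequality. Hence

$$l(x)\ge l(x_0)+\tfrac12\|x-x_0\|^2-2Z_n^2 .$$

Since $H^*\le l(x_0)$ and $l(x_0)\to d\sigma^2$, this proves $H^*\to d\sigma^2$. It also shows that the best fitting solution $x_n$ for $A_n$ satisfies $\|x_n-x_0\|\to0$. In particular, its sample matrix has $s_1(X_n)\to\tau_1$.

With $\varphi_n=x_n-x_0$ we have $(A_n-A_0)x_n=\dot\varphi_n-A_0\varphi_n$. By Lemma 2.1,

$$s_1(X_n)^{1/2}|A_n-A_0|\le\|(A_n-A_0)x_n\|\le(C+|A_0|)\|\varphi_n\|\to0 .\qquad\square$$

If $\tau_1+\dots+\tau_{d-1}<\sigma^2$, the lemma gives $E_1<\dots<E_{d-1}<H^*$ with probability tending to one. All $d$ limits in Theorem 2.4 are then distinct for the same data set, drawn from a correct and identifiable model.

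### 3.2 The profiled fit

**Theorem 3.1.** *Assume (10) with $\tau_1>0$. Let $\lambda_n\to\infty$ at any rate, and let $\hat A_n\in\Theta_\infty$ satisfy $H_{\lambda_n}(\hat A_n)\le V(\lambda_n,\infty)+o_P(1)$.*

*(i) If $\tau_1>(d-1)\sigma^2$, then $\hat A_n\to A_0$.*

*(ii) If $\tau_1<(d-1)\sigma^2$, then $|\hat A_n|\to\infty$.*

*Proof.* By (9) and Lemma 3.1,

$$H_{\lambda_n}(\hat A_n)\le\min(d\sigma^2,\ \sigma^2+\tau_1)+o_P(1). \tag{11}$$

For (i), apply Corollary 2.1 with $k=1$. Its error $\eta=C\|Y\|\lambda_n^{-1/4}$ is $o_P(1)$, whatever the size of $\hat A_n$. Since $E_1\to\sigma^2+\tau_1>d\sigma^2$, inequality (11) excludes alternative (b) with probability tending to one. Alternative (a) then gives $H_\infty(\hat A_n)\le H^*+o_P(1)$, and Lemma 3.1 applies.

For (ii), fix a finite $R$. Theorem 2.2 and Lemma 3.1 give $V(\lambda_n,R)\ge d\sigma^2-o_P(1)$. Since $\sigma^2+\tau_1<d\sigma^2$, inequality (11) shows that the probability of $|\hat A_n|\le R$ tends to zero. □

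For this model, then, tightness of the estimates is automatic below the noise threshold. Above the threshold it fails, however quickly $\lambda_n$ is increased.

### 3.3 The size of the threshold

Consider two decaying components, $x_0(t)=(e^{-t},e^{-2t})'$ on $[0,1]$, with $\rho=2$. Here

$$\Sigma=\begin{pmatrix}(1-e^{-2})/2&(1-e^{-3})/3\\(1-e^{-3})/3&(1-e^{-4})/4\end{pmatrix},\qquad\tau_1\approx0.0086 .$$

Profiling over $\Theta_\infty$ is consistent for $\sigma=0.09$ and diverges for $\sigma=0.1$. Least squares is consistent for both.

The threshold falls rapidly with the dimension. Choose a unit vector $w$ orthogonal to the $d-1$ vectors $x_0^{(j)}(T/2)$, $0\le j\le d-2$. Taylor's theorem and the identity $x_0^{(d-1)}=A_0^{d-1}x_0$ give

$$\tau_1^{1/2}\le\sup|w'x_0|\le\frac{(T|A_0|/2)^{d-1}}{(d-1)!}\,\sup|x_0| .$$

For example, let $d=10$ and $T|A_0|\le4$. Then every identifiable trajectory falls under Theorem 3.1(ii) as soon as $\sigma\ge0.0005\sup|x_0|$.
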